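# Leaky Attention: A Sharp Worst-Case Law for Closed-Loop Policy Mirror Descent at a Fixed Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head that selects a state with finite scores also attends slightly to other states. Used as the actor of policy mirror descent (PMD), it misplaces a fraction $\rho$ of the probability mass in every update. We determine what this leak costs after $T$ rounds with a one-step critic. Fix the number of actions $A$, the discount $\gamma$ and the step size. From a uniform initial policy and with exact backups, the worst-case loss of the returned policy, over finite MDPs and leak patterns, has order $\min\{1,\,1/T+\rho\Lambda(\rho T)\}$. The factor $\Lambda(u)$ is bounded if $\gamma A<1$, grows as $\log\log u$ if $\gamma A=1$, and grows as $(\log u)^{\log(\gamma A)/\log A}$ if $\gamma A>1$.

One frozen softmax head, with suitably chosen off-state scores and initial policy, loses value at this rate. A uniform probability floor stops the growth, and we determine the worst-case order for every floor size. In particular, adding one uniform-valued token to the head makes the loss $O(\rho)$ at every horizon beyond $O(1/\rho)$, at any fixed step size, provided the critic error is $O(\rho)$. No constant depends on the number of states.

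## 1 Introduction

A frozen decoder can be called indefinitely, but its routing error does not shrink as the calls accumulate. The PolicyAttention construction of Sui, Tang and Chen [1] uses such a decoder to approximate the recursion

$$
\pi_{k+1}=\operatorname{PMD}_\eta(\pi_k,Q_k)=\operatorname{softmax}(\log\pi_k+\eta Q_k),\qquad Q_{k+1}=\mathcal F^{\pi_{k+1}}Q_k .
$$

They measure the actor's error by a row-$L_1$ residual $\zeta$ and observe that an arbitrarily small $\zeta$ can lock the loop at a poor policy. They obtain a guarantee by mixing in the uniform policy with weight $\varphi$. That guarantee contains the term $\log(A/\varphi)/\eta$, so it becomes small only as the step size grows.

The $L_1$ residual discards a feature of routing error. Misrouted attention can add mass to any action, but it removes only a small *fraction* of each action's mass. This excludes the lock-up example and leads to our question: *for how long can an actor with such a leak be run at a fixed step size?*

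The answer has three parts. **First**, we bound the loss of the returned policy at every horizon. The leak is amplified by at most a fractional power of $\log T$, and by only a constant when $\gamma A<1$. **Second**, we match this bound with an exact critic, and we realize the same decline with a frozen softmax head. When $\gamma A\ge1$, every positive leak therefore permits constant loss at long horizons. **Third**, we find the worst-case order under a uniform floor. This yields an $O(\zeta+\delta)$ guarantee for the mixed actor of [1] at any fixed step, where $\delta$ is the critic residual.

## 2 Related Work

Geist, Scherrer and Pietquin [2] allow errors in both steps of mirror-descent policy iteration and bound the average loss. Liu, Li and Wei [3] prove an $O(1/T)$ last-policy bound for the exact recursion at a constant step. We use their device of shifting the initial critic. The last-policy bounds with critic errors in [3, 4] use adaptive steps. Vieillard et al. [5] control evaluation errors uniformly in time, with an exact policy step and a KL-regularized backup.

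Comparing suffix averages is the last-iterate technique of Shamir and Zhang [6], and it costs a factor $\log T$. Barua and Khodadadian [7] obtain a bound with this factor for sampled natural policy gradient at a constant step. For the deterministic constant-step subgradient method, the logarithm is needed in high dimension [8] and disappears in fixed dimension [9]. Suffix averaging is the base case of our induction. With a fixed number of actions and arbitrarily many states, the answer for $\gamma A\ge1$ lies strictly between those two behaviours.

Mixing exponential weights with a uniform distribution is the fixed-share method [10, 11], and the regret inequality we use is standard there. We borrow the term "sink token" from [12].

| Work | Actor error | Step size | Guarantee |
|---|---|---|---|
| [2] | variational | constant | average loss |
| [3] | none | constant | last policy, exact critic |
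| [7] | none | small constant | last policy, sampled critic, factor $\log T$ |
| [1] | row-$L_1$, with mixture | grows with accuracy | last policy |
| This paper | leak, or row-$L_1$ with mixture | any constant | last policy, matching lower bound for leaks |

## 3 Leaky softmax actors

Fix $A\ge2$, $\gamma\in(0,1)$ and $\eta>0$. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on these three parameters. MDPs are finite, with $A$ actions and $|r|\le1$. Write $B=1/(1-\gamma)$ and

$$
(\mathcal F^\pi Q)(s,a)=r(s,a)+\gamma\,\mathbb E_{S'\mid s,a}\langle\pi(\cdot\mid S'),Q(S',\cdot)\rangle,\qquad \mathcal L(\pi)=\|Q^\star-Q^\pi\|_\infty .
$$

Let $0<\rho\le1/2$, $0\le\varphi\le\rho$ and $\delta\ge0$. A **$(\rho,\varphi,\delta)$-run** is a sequence $(\pi_k,Q_k)$ with $\|Q_k\|_\infty\le B$ such that, for $q_k=\operatorname{PMD}_\eta(\pi_k,Q_k)$,

$$
\pi_{k+1}(a\mid s)\ge(1-\rho)\,q_k(a\mid s)+\frac{\varphi}{A},\qquad \|Q_{k+1}-\mathcal F^{\pi_{k+1}}Q_k\|_\infty\le\delta. \tag{1}
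$$

Thus a mass $\rho$ is redistributed in each round. A part $\varphi$ of it is spread uniformly, and the rest is arbitrary.

**Softmax heads.** Consider the head

$$
\pi_{k+1}(a\mid s)\ \propto\ \sum_{s'}\exp\big(K(s,s')+\log\pi_k(a\mid s')+\eta Q_k(s',a)\big), \tag{2}
$$

where $K(s,s)=0$ and $\sum_{s'\ne s}e^{K(s,s')}\le\theta$. Each sum $\sum_a\pi_k(a\mid s')e^{\eta Q_k(s',a)}$ lies in $[e^{-\eta B},e^{\eta B}]$. The ratio of off-state to on-state attention is therefore at most $\theta e^{2\eta B}$, and the actor condition in (1) holds with $\rho=\theta e^{2\eta B}$ and $\varphi=0$. The normalization-free actor of [1] likewise outputs the PMD row mixed with a small off-group mass.

**The amplification factor.** Define

$$
G_h=\sum_{l=0}^{h}(\gamma A)^l,\qquad \Lambda(u)=G_{\lceil\log_A\log(e+u)\rceil}.
$$

For $u\ge0$,

$$
\Lambda(u)\asymp
\begin{cases}
1,&\gamma A<1,\\
\log\log(e^e+u),&\gamma A=1,\\
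\big(\log(e+u)\big)^{\alpha},\quad \alpha=\dfrac{\log(\gamma A)}{\log A}\in(0,1),&\gamma A>1.
\end{cases}
$$

Since $G_{h+1}\le(1+A)G_h$, a bound $\log(e+u)\le CA^h$ implies $\Lambda(u)\le C'G_h$.

## 4 Returned-policy control

**Theorem 1 (Returned-policy bound).** *Consider any $(\rho,\varphi,\delta)$-run and put $\varepsilon=\rho+\delta$.*

*(a) For every $T\ge1$, policy $\mu$ and state $s$,*

$$
V^\mu(s)-V^{\pi_T}(s)\le C\left[\frac{1+\max_{s'}\mathrm{KL}\big(\mu(\cdot\mid s')\,\|\,\pi_0(\cdot\mid s')\big)}{T}+\varepsilon\Lambda(\varepsilon T)\right].
$$

*(b) If $\varphi>0$ and $T\ge C\varepsilon^{-1}\log(e\varepsilon/\varphi)$, then for every initial policy,*

$$
\mathcal L(\pi_T)\le C\varepsilon\,\Lambda\big(\log(\varepsilon/\varphi)\big).
$$

With $\pi_0$ uniform and $\mu$ optimal, part (a) bounds the loss. With $\mu=\pi_0$, it bounds how much of the initial policy's value can be lost.

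Let $\mathcal W(T,\rho,\varphi)$ be the supremum of $\mathcal L(\pi_T)$ over finite MDPs and $(\rho,\varphi,0)$-runs with $\pi_0$ uniform and $Q_0=0$.

**Theorem 2 (Sharp worst-case law).** *For all $T\ge1$, $0<\rho\le1/2$ and $0\le\varphi\le\rho$,*

$$
\mathcal W(T,\rho,\varphi)\asymp\min\left\{1,\ \frac1T+\rho\,\Lambda\Big(\min\Big\{\rho T,\ \log\frac\rho\varphi\Big\}\Big)\right\},
$$

*where $\log(\rho/0)=\infty$. Deterministic MDPs suffice for the lower bound.*

The leak in Theorem 2 may depend on the round. The next result produces the decline with fixed weights.

**Theorem 3 (Frozen-head realization).** *Let $0<\rho\le c$ and $T\ge C/\rho$. There are a deterministic MDP with at most $C\log(\rho T)$ states, a state $s$, a full-support policy $\pi_0$, and a head (2) with finite scores and $\theta e^{2\eta B}\le\rho$, with the following property. The initial policy satisfies $V^{\pi_0}(s)\ge V^\star(s)-\rho^2$, yet the loop started at $(\pi_0,Q^\star)$ with exact backups has*

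$$
V^{\pi_0}(s)-V^{\pi_n}(s)\ge c\min\{1,\rho\Lambda(\rho T)\}\qquad\text{for some }n\le T.
$$

### 4.1 Why the threshold is $\gamma A=1$

A leak can push a state to an action that is worse by about $\rho$. If the push lasts long enough, the abandoned action's probability becomes so small that it cannot recover during later, shorter pushes. Halving the duration each time leaves room for about $\log(\rho T)$ such switches.

The switches compound on an $A$-ary tree. Lower the value of the first child, switch to the second child, lower its value, and continue through all $A$ children. The decline $d_l$ at height $l$ then satisfies $d_l=\gamma A\,d_{l-1}+\Theta(\rho)$, and height $h$ uses $A^h-1$ switches. Setting $A^h\approx\log(\rho T)$ gives $\Lambda$. Appendices B and C carry out this construction.

For the upper bound, we follow the most probable action at each state and erase the loops in its history. At most $A$ disjoint time intervals remain. On each one, the decline is at most $\gamma$ times a decline at a successor state, plus $O(\varepsilon)$. Appendix A iterates this inequality.

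### 4.2 Sink tokens and explicit mixtures

**Corollary 4 (Unbounded horizons at a fixed step).** *Suppose that $\|Q_k\|_\infty\le B$ and that the critic residuals are at most $\delta$. The initial policy is arbitrary.*

*(a) Add to a head (2) one token with score $\log\theta$ and value $\mathbf 1/A$, where $\theta>0$. If $\delta\le\theta$, then $\mathcal L(\pi_T)\le C\theta$ for all $T\ge C/\theta$.*

*(b) Suppose that an actor produces rows $p_k$ with $\|p_k-q_k\|_1\le\zeta$. Let $\psi=A\zeta+\delta\in(0,1/2]$ and $\pi_{k+1}=(1-\psi)p_k+\psi\mathbf 1/A$. Then $\mathcal L(\pi_T)\le C(\zeta+\delta)$ for all $T\ge C/(\zeta+\delta)$.*

*Proof.* In (a) we may assume that $\theta$ is small. Then (1) holds with $\rho=2\theta e^{2\eta B}$ and $\varphi=\theta e^{-\eta B}/2$. In (b), $p_k(a)\ge q_k(a)-\zeta/2$, so (1) holds with $\rho=\psi$ and $\varphi=\psi/2$. In both cases $\varepsilon/\varphi\le C$, and Theorem 1(b) applies. ∎

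The mixture weight in (b) cannot be much smaller than $\zeta$, by a version of the lock-up example in [1]. Take one state with rewards $(1,0,\dots,0)$, exact backups, $Q_0=Q^\star$ and $\pi_0(1)=\psi/A$. If $\psi\le A\zeta e^{-\eta}/2$, then $q_k(1)\le\zeta/2$ whenever $\pi_k(1)=\psi/A$. The actor may therefore set $p_k(1)=0$ in every round.

## 5 Scope and Boundaries

**First**, the law is sharp in $T$, $\rho$ and $\varphi$. We do not claim sharp constants in $A$, $\gamma$ or $\eta$, or a sharp dependence on $\delta$. **Second**, the worst-case MDP depends on the leak and the horizon. **Third**, Theorem 3 uses unequal off-state scores and very small initial probabilities. It does not show that the particular weights of [1], or their trained network, lose value in this way. **Finally**, all statements are in exact arithmetic.

## 6 Discussion

**How long an actor without a floor remains reliable.** Fix a sufficiently small loss tolerance, take $\varphi=\delta=0$, and let $\rho\to0$. After the initial transient, the worst-case loss first exceeds the tolerance at $T=\exp(\Theta(\rho^{-1/\alpha}))$ if $\gamma A>1$. It does so at $T=\exp\exp(\Theta(1/\rho))$ if $\gamma A=1$, and never if $\gamma A<1$. A routing margin alone therefore certifies a very long run, but it certifies an unlimited run only below the threshold.

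**Sampled critics.** Theorem 1(b) allows any initial policy, so it can be applied to the last $O(\varepsilon^{-1}\log(e\varepsilon/\varphi))$ rounds alone. For a bounded sampled critic and a given $T$, the union bound on sampling errors need only cover those rounds. The batch size then does not grow with $T$.

## 7 Conclusion

Routing error acts on PMD as a one-sided multiplicative perturbation. Its worst-case cost is governed by $\gamma A$, and above the threshold it grows as a fractional power of the logarithm of the horizon. A uniform floor comparable to the leak removes this growth at any fixed step size.

## Appendix A. Complete returned-policy proof

Values lie in $[-B,B]$, so we may assume that $\varepsilon$ is below a small constant. Put $\omega=(2B+2/\eta)\varepsilon$, and note that $2\delta\le\omega$.

### A.1 Basic inequalities

Following the shift argument of [3], define

$$
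x_k=Q_k-2B^2\gamma^k,\qquad v_k(s)=\langle\pi_{k+1}(\cdot\mid s),x_k(s,\cdot)\rangle,\qquad v_{-1}=v_0 .
$$

The shift leaves $q_k$ unchanged. Both $x_k$ and $v_k$ are bounded by a constant, and entries of $x_k$ differ by at most $2B$. With $(Pv)(s,a)=\mathbb E_{S'\mid s,a}v(S')$,

$$
|x_k-r-\gamma Pv_{k-1}|\le\delta\quad(k\ge1),\qquad x_0\le r+\gamma Pv_{-1}. \tag{3}
$$

The second inequality holds because $x_0\le B-2B^2=-1-\gamma(B+2B^2)$. Hence

$$
x_i-x_j\le\gamma P(v_{i-1}-v_{j-1})+\omega\qquad(0\le i\le j). \tag{4}
$$

From now on we omit the state. Every statement holds at all states. Let

$$
z_k=\frac1\eta\log\sum_a\pi_k(a)e^{\eta x_k(a)}-\frac1\eta\log(1-\rho).
$$

By (1), the vector $\iota_k=\pi_{k+1}-(1-\rho)q_k$ has total mass $\rho$, and

$$
\pi_{k+1}(a)=\pi_k(a)e^{\eta(x_k(a)-z_k)}+\iota_k(a),\qquad \varphi/A\le\iota_k(a)\le\rho. \tag{5}
$$

Moreover,

$$
\langle\pi_k,x_k\rangle\le z_k\le v_k+\omega. \tag{6}
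$$

The left inequality is Jensen's. For the right one, the first term of $z_k$ equals $\langle q_k,x_k\rangle-\mathrm{KL}(q_k\|\pi_k)/\eta$, which is at most $v_k+2B\rho$. The second term is at most $2\rho/\eta$.

Drop $\iota_k$ in (5), take logarithms, sum over $k$, and average against a distribution $p$. This gives the regret inequality

$$
\sum_{k=i}^{j-1}\big(\langle p,x_k\rangle-v_k\big)\le\frac{\mathrm{KL}(p\|\pi_i)}\eta+(j-i)\omega. \tag{7}
$$

For an endpoint $U$, write $m_j=\frac1{U-j}\sum_{k=j}^{U-1}v_k$.

**Lemma 5 (Suffix averages).** *We have $v_i-v_{i+1}\le2B\omega$. For $0\le i\le j<U$,*

$$
v_i-m_j\le2B\omega\Big(1+\log\frac{U-i}{U-j}\Big).
$$

*Proof.* Let $M_n$ be the supremum of $\sum_{k=i}^j(v_i-v_k)$ over states and $0\le i\le j\le i+n$. It also bounds the sums with $i=-1$, since $v_{-1}=v_0$. Write

$$
v_i-v_k=\langle\pi_{i+1},x_i-x_k\rangle+\big(\langle\pi_{i+1},x_k\rangle-v_k\big)
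$$

and sum over $i<k\le j$. Apply (4) to the first term. Apply (7), started at $i+1$ with $p=\pi_{i+1}$, to the second. We obtain $M_n\le\gamma M_n+2n\omega$, so $M_n\le2B\omega n$.

The case $n=1$ is the first claim. In general, $v_k-m_k\le2B\omega(U-k-1)/(U-k)$. Therefore, for $k<U-1$,

$$
m_k-m_{k+1}=\frac{v_k-m_k}{U-k-1}\le\frac{2B\omega}{U-k}.
$$

Sum over $i\le k<j$ and add $v_i-m_i\le2B\omega$. ∎

### A.2 Short windows

Put $D=(2A+2)B\omega$, a constant multiple of $\varepsilon$.

**Lemma 6 (No amplification in short windows).** *There is a constant $c_0>0$ such that, with $\ell=\lfloor c_0/\varepsilon\rfloor$,*

$$
v_i-v_j\le D\quad\text{and}\quad x_i(a)-x_j(a)\le D\qquad(0\le i\le j\le i+\ell).
$$

*Proof.* Choose $c_0$ so that $(1+c_0)e^{7\eta c_0D/\varepsilon}-1\le\omega/(7D)$. Let $D_n$ be the supremum of $v_i-v_j$ over states and $0\le i\le j\le i+n$. By (4), entries of $x$ fall by at most $D'=\gamma D_n+\omega$ over such a window. Since $\gamma D+\omega\le D$, it suffices to prove $D_n\le D$ for $n\le\ell$.

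We have $D_0=0$. Suppose $D_{n-1}\le D$. Lemma 5 gives $D_n\le2D$, so $\Delta:=D_n+2D'\le7D$.

Take $i<j\le i+n$. Moving $i$ to a maximizer of $v$ on $[i,j]$ can only increase $v_i-v_j$, so assume $v_k\le v_i$ on this interval. By (6), for $i<k\le j$,

$$
v_i-D_n-D'\le v_{k-1}-D'\le z_k\le v_i+\omega .
$$

Fix an action $a$ and set

$$
p=\pi_{i+1}(a),\qquad f=x_i(a)-v_i-D'-\omega,\qquad g=x_j(a)-v_i,\qquad \tau=\eta(j-i).
$$

Then $f\le g$, and $f\le x_k(a)-z_k\le g+\Delta$ for $i<k\le j$. Unrolling (5) gives

$$
pe^{\tau f}\le\pi_{j+1}(a)\le pe^{\tau(g+\Delta)}+\rho\sum_{t=0}^{j-i-1}e^{\eta t(g+\Delta)}.
$$

We claim that $\pi_{j+1}(a)\,g\ge pf-2\omega$. There are three cases.

- If $g\ge0$, then $\pi_{j+1}(a)g\ge pe^{\tau f}g\ge pe^{\tau f}f\ge pf$.
- If $g\le-2\Delta$, then $g+\Delta\le g/2$, so $\pi_{j+1}(a)\le p+\rho\big(1+2/(\eta|g|)\big)$. Also $2D_n\le|g|\le2B+D_n$, so $|g|\le4B$. Thus $\pi_{j+1}(a)g\ge pg-\rho(4B+2/\eta)\ge pf-2\omega$.
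- If $-2\Delta<g<0$, then $\pi_{j+1}(a)\le(p+\rho n)e^{\eta n\Delta}\le p+\omega/(7D)$. Thus $\pi_{j+1}(a)g\ge pg-2\omega\ge pf-2\omega$.

Summing the claim over $a$ gives $v_j-v_i\ge-D'-\omega-2A\omega$. Hence $D_n\le\gamma D_n+(2A+2)\omega$, that is, $D_n\le D$. ∎

Since $\varepsilon$ is small, we may assume $\ell\ge2$ and $\rho\le1/(2A)$. Let $b_k$ be a most probable action of $\pi_k$, so that $\pi_k(b_k)\ge1/A$.

**Lemma 7 (The most probable action).** *If $k=i+\ell$, then $x_k(b_k)\ge v_i-C\varepsilon$.*

*Proof.* Let $b=b_k$ and suppose $g:=v_i-x_k(b)-3D>0$. For $i<t<k$, Lemma 6 and (6) give $z_t\ge v_{t-1}-D\ge v_i-2D$ and $x_t(b)\le x_k(b)+D$. Thus $x_t(b)-z_t\le-g$. By (5),

$$
\frac1A\le\pi_k(b)\le e^{-\eta g(\ell-1)}+\rho\Big(1+\frac1{\eta g}\Big)\le\frac1{2A}+\frac1{\eta g}\Big(\frac1{\ell-1}+\rho\Big).
$$

It follows that $g\le C\varepsilon$. ∎

### A.3 Long windows

**Lemma 8 (Loop erasure).** *There is a constant $C_1$ such that, for all $h\ge0$, all endpoints $U$ and all $0\le i\le j\le U-\ell$,*

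$$
v_i-m_j\le C_1\varepsilon\Big(G_h+\gamma^h\log\frac{U-i}{U-j}\Big).
$$

*Proof.* Lemma 5 gives the case $h=0$. Assume the bound for $h$, at all states and endpoints. Fix a state, $j$ and $U$, and perform the following pass starting from $i$.

If $j<i+\ell$, then $U-i\le2(U-j)$, and Lemma 5 gives $v_i-m_j\le4B\omega$. In this case we stop.

Otherwise let $k=i+\ell$ and $b=b_k$. Let $k'$ be the last index in $[k,j]$ with $b_{k'}=b$, and let $\bar x$ be the average of $x_t(b)$ over $k'\le t<U$. Lemma 7 gives $v_i-x_k(b)\le C\varepsilon$. Inequality (7), with $p$ concentrated on $b$, gives

$$
\bar x-m_{k'}\le\omega+\frac{\log A}{\eta\ell}\le C\varepsilon .
$$

To bound $x_k(b)-\bar x$, average (4) over $k'\le t<U$. Then apply the induction hypothesis at the successor states, with indices $(k-1,k'-1,U-1)$. Together the three bounds give

$$
v_i-m_{k'}\le C_2\varepsilon+\gamma C_1\varepsilon\Big(G_h+\gamma^h\log\frac{U-k}{U-k'}\Big), \tag{8}
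$$

where $C_2$ does not depend on $C_1$ or $h$. We take $C_2\varepsilon\ge4B\omega$.

If $m_{k'}\le m_j$, we stop. Otherwise $k'<j$, and $m_{k'}$ is a convex combination of $m_j$ and $v_{k'},\dots,v_{j-1}$. Some $i'\in[k',j)$ therefore has $v_{i'}\ge m_{k'}$, and we start a new pass from $i'$.

Every later pass selects its action at an index in $(k',j]$, so it cannot select $b$. Hence (8) is used at most $A$ times. The intervals $[k,k']$ are disjoint subintervals of the original $[i,j]$, so their logarithms sum to at most $\log\frac{U-i}{U-j}$. Adding the bounds from all passes,

$$
v_i-m_j\le(A+1)C_2\varepsilon+C_1\varepsilon\Big(\gamma AG_h+\gamma^{h+1}\log\frac{U-i}{U-j}\Big).
$$

Since $G_{h+1}=1+\gamma AG_h$, the choice $C_1=(A+1)C_2$ completes the induction. ∎

We deduce that

$$
v_i-v_{T-1}\le C\varepsilon\,\Lambda\big(\varepsilon(T-i)\big)\qquad(0\le i<T). \tag{9}
$$

If $T-i\le\ell$, this is Lemma 6. Otherwise apply Lemma 8 with $U=T$, $j=T-\ell$ and $h=\lceil\log_A\log(e+\varepsilon(T-i))\rceil$. The logarithm in that lemma is at most $CA^h$, and $(\gamma A)^h\le G_h$. Finally, $m_j-v_{T-1}\le D$ by Lemma 6.

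### A.4 Proof of Theorem 1

For a policy $\mu$, let $r^\mu$ and $P^\mu$ be its reward vector and state transition matrix. By (3) and Lemma 5, $x_{T-1}\le r+\gamma Pv_{T-1}+C\varepsilon$. Averaging against $\pi_T$ gives $v_{T-1}\le r^{\pi_T}+\gamma P^{\pi_T}v_{T-1}+C\varepsilon$, so

$$
v_{T-1}\le V^{\pi_T}+C\varepsilon. \tag{10}
$$

By (9) and (10), it remains to find, for each state, one round $i$ at which $v_i$ is large.

Put $Y_j=\sum_{k=j}^{T-1}(V^\mu-v_k)$. By (3) and boundedness, $\sum_{k=j}^{T-1}(Q^\mu-x_k)\le\gamma PY_j+C+(T-j)\delta$. Hence

$$
Y_j\le\gamma P^\mu Y_j+\sum_{k=j}^{T-1}\big(\langle\mu,x_k\rangle-v_k\big)+C+(T-j)\delta. \tag{11}
$$

**Part (a).** Take $j=0$ in (11) and apply (7). Then

$$
Y_0\le C\big(1+\max_{s'}\mathrm{KL}(\mu\|\pi_0)+T\varepsilon\big).
$$

At each state, some $i<T$ has $V^\mu-v_i\le Y_0/T$. Now apply (9) and (10).

**Part (b).** Let $\mu$ be optimal and set $n=\ell\lceil2+\log(\varepsilon/\varphi)\rceil$. Then $n\varepsilon\asymp1+\log(\varepsilon/\varphi)$, and $n\le T$ by hypothesis. Let $J=\{T-n+1,\dots,T-n+\ell\}$. Unroll (5), keeping only the terms $\iota_{j-1}$ with $j\in J$:

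$$
1\ge\pi_T(a)\ge\frac\varphi A\sum_{j\in J}\exp\Big(\eta\sum_{k=j}^{T-1}\big(x_k(a)-v_k-\omega\big)\Big).
$$

By Jensen's inequality, for every action $a$,

$$
\frac1\ell\sum_{j\in J}\sum_{k=j}^{T-1}\big(x_k(a)-v_k\big)\le\frac1\eta\log\frac A{\varphi\ell}+n\omega\le Cn\varepsilon .
$$

Averaging (11) over $J$ gives $\ell^{-1}\sum_{j\in J}Y_j\le Cn\varepsilon$. The left side is a nonnegative combination of the terms $V^\star-v_k$ with $T-n<k<T$, and its total weight is at least $n-\ell\ge n/2$. At each state, one of these terms is therefore at most $C\varepsilon$. By (9) and (10),

$$
V^\star-V^{\pi_T}\le C\varepsilon\Lambda(\varepsilon n)\le C\varepsilon\Lambda\big(\log(\varepsilon/\varphi)\big).
$$

Since $Q^\star-Q^{\pi_T}=\gamma P(V^\star-V^{\pi_T})$, this proves (b). ∎

## Appendix B. The descent construction

Fix

$$
\lambda=\tfrac14e^{-4\eta B},\qquad \beta=\frac\eta A,\qquad \sigma=\frac{\lambda\rho}{22\eta B}.
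$$

Assume that $\rho$ is small enough that $\rho\le\beta$ and $\rho e^{\rho/2}\le1-e^{-\beta/2}$.

### B.1 The tree

For $h\ge1$, put $N=A^h-1$. Define $d_0=0$ and $d_l=\gamma Ad_{l-1}+(A-1)\sigma$. Then

$$
d_h=(A-1)\sigma G_{h-1}\asymp\rho G_h,\qquad d_h\le N\sigma .
$$

Call $h$ *admissible* if $d_h\le c_1:=\min\{1,\ (1-e^{-\beta})\lambda/(22\eta AB)\}$.

The states form a complete $A$-ary tree of height $h$, together with an entry state. Leaves are absorbing with reward $0$. All actions at the entry state lead to the root with reward $0$. At an internal node of height $l$, action $a\in\{1,\dots,A\}$ leads to child $a$ with reward

$$
r_a=-(a-1)(\gamma d_{l-1}+\sigma).
$$

Since $r_A-\gamma d_{l-1}=-d_l$, all values and action values at height $l$ lie in $[-d_l,0]$, under every policy. The policy $\mu_0\equiv1$ is optimal, and $V^\star=0$.

To *process* an internal node, process child 1, switch the node to action 2, process child 2, and continue until child $A$ has been processed. Processing a leaf does nothing. Processing the root makes $N$ switches and produces policies $\mu_1,\dots,\mu_N$.

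By induction, a processed node of height $l$ has value $-d_l$. A switch from $a$ to $a+1$ changes the node's value from $r_a-\gamma d_{l-1}$ to $r_{a+1}$, a decrease of exactly $\sigma$. Thus each switch lowers every value and action value by an amount in $[0,\sigma]$.

Let $\mathrm{Adv}_t=Q^{\mu_t}-V^{\mu_t}$, so that $|\mathrm{Adv}_t|\le d_h$. It vanishes at the leaves and at the entry state. At an internal node $s$, call $a$ *waiting* if $a>\mu_t(s)$ and *abandoned* if $a<\mu_t(s)$.

- A waiting action has $\mathrm{Adv}_t(s,a)\le0$, because $Q^{\mu_t}(s,a)\le r_a\le r_{\mu_t(s)}-\gamma d_{l-1}\le V^{\mu_t}(s)$.
- An action abandoned at switch $t'\le t$ has $\mathrm{Adv}_t(s,a)\le(t-t'+1)\sigma$, because $Q^{\mu_t}(s,a)\le V^{\mu_{t'-1}}(s)$. Equality holds when $t=t'$.

### B.2 Following the switches with a leak

Let $L=\lceil C_3N/\rho\rceil$ and $\chi=e^{-\lambda\rho L/4}$. Choose the constant $C_3\ge1$ so that $6ABN\chi\le1$ for every $N\ge1$.

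Divide the rounds $0,\dots,n-1$ into phases $t=1,\dots,N$ of lengths $L_t=2^{N-t}L$. Thus $n=n_h=(2^N-1)L$. Let $t(k)$ be the phase of round $k$, and classify actions in round $k$ according to $\mu_{t(k)}$. Let $k_{s,a}$ be the first round of the phase in which $s$ abandons $a$. Finally, put $\xi=e^{-2\rho n}$.

**Lemma 9 (Descent).** *Let $h$ be admissible and let the backups be exact. Suppose that $|Q_0-Q^\star|\le\sigma$ on the states above, and that $\pi_0(a\mid s)\le2\xi$ at internal nodes for $a\ne1$. Suppose also that at every internal node,*

$$
\pi_{k+1}=(1-\rho_k)q_k+\rho_kw_k,
$$

*where $\rho_k\in[\lambda\rho,\rho]$ may depend on the node and $w_k$ is a distribution with*

$$
w_k(a\mid s)\le\xi+
\begin{cases}
e^{-\beta(k-k_{s,a})},&a\text{ abandoned},\\
e^{-\beta(k_{s,a-1}-k)},&a\text{ waiting}.
\end{cases} \tag{12}
$$

*Then $V^{\pi_n}(\mathrm{root})\le-d_h/2$.*

*Proof.* We prove by induction on $k$ that every waiting or abandoned action satisfies

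$$
\pi_{k+1}(a)\le\pi_k(a)\exp\big(-\lambda\rho/2+\eta\,\mathrm{Adv}_{t(k)}(a)\big)+\rho w_k(a). \tag{13}
$$

We first record what follows if (13) holds in all rounds before $k$.

*Waiting actions.* An action that was waiting in all these rounds has

$$
\pi_k(a)\le(2+\rho n)\xi+\frac\rho{1-e^{-\beta}}\le3\chi+\frac\rho{1-e^{-\beta}} .
$$

*Abandoned actions.* Suppose $a$ was abandoned at switch $t'$. For $k\ge k_{s,a}$, define

$$
y_k=\exp\sum_{j=k_{s,a}}^{k-1}\big(-\lambda\rho/2+\eta\sigma(t(j)-t'+1)\big)\ \ge\ e^{-\rho(k-k_{s,a})/2}.
$$

By (12) and (13),

$$
\frac{\pi_k(a)}{y_k}\le1+\rho\sum_{j=0}^{n-1}(\xi+e^{-\beta j})e^{\rho(j+1)/2}\le1+\rho ne^{-3\rho n/2}+\frac{\rho e^{\rho/2}}{1-e^{-\beta/2}}\le3 .
$$

Once phase $t'$ has ended, the identity $\sum_{j\ge0}(j+1)2^{-j}=4$ gives

$$
\log y_k\le-\lambda\rho L_{t'}/2+4\eta\sigma L_{t'}\le-\lambda\rho L/4 .
$$

From then on, $\pi_k(a)\le3\chi$.

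*Total effect.* The action abandoned in the current phase has advantage $\sigma$. Using the two mass bounds and admissibility, we obtain at every state

$$
\sum_a\pi_k(a)\,|\mathrm{Adv}_{t(k)}(a)|\le\sigma+3A\chi N\sigma+\frac{A\rho d_h}{1-e^{-\beta}}\le3\sigma. \tag{14}
$$

If (13) also holds in round $k$, the same argument gives (14) with $\pi_{k+1}$ in place of $\pi_k$.

We now run the induction, carrying along the bound $E_k:=\|Q_k-Q^{\mu_{t(k)}}\|_\infty\le4B\sigma$. Initially $E_0\le2\sigma$. By Jensen's inequality,

$$
q_k(a)\le\pi_k(a)\exp\big(\eta(Q_k(a)-\langle\pi_k,Q_k\rangle)\big).
$$

By (14),

$$
Q_k(a)-\langle\pi_k,Q_k\rangle\le\mathrm{Adv}_{t(k)}(a)+2E_k+3\sigma\le\mathrm{Adv}_{t(k)}(a)+11B\sigma .
$$

Since $11\eta B\sigma=\lambda\rho/2$ and $1-\rho_k\le e^{-\lambda\rho}$, this proves (13) in round $k$. Next use (14) for $\pi_{k+1}$, allowing $\sigma$ for a change of phase:

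$$
E_{k+1}\le\gamma(E_k+3\sigma)+\sigma\le4B\sigma .
$$

This completes the induction.

At round $n$ all phases have ended, so every action other than $\mu_N(s)=A$ has mass at most $3\chi$ at internal nodes. The identity $V^{\pi_n}-V^{\mu_N}=(I-\gamma P^{\pi_n})^{-1}\langle\pi_n,\mathrm{Adv}_N\rangle$ gives

$$
V^{\pi_n}(\mathrm{root})\le-d_h+3AB\chi d_h\le-d_h/2. \qquad ∎
$$

### B.3 Choosing the height

Given a finite $u$, let $h\ge1$ be the largest admissible height with $4\rho n_h\le u$. Such a height exists whenever $\rho\le c$ and $u\ge C$.

By maximality, either $d_{h+1}>c_1$ or $u<4\rho n_{h+1}$. In the first case $d_h\ge c$. In the second, the bound $\rho n_h\le2^N(C_3N+1)$, applied at height $h+1$, gives $\log(e+u)\le CA^h$ and hence $\Lambda(u)\le CG_h$. In both cases,

$$
d_h\ge c\min\{1,\rho\Lambda(u)\}. \tag{15}
$$

## Appendix C. Proofs of Theorems 2 and 3

### C.1 The sharp law

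Put $u=\min\{\rho T,\log(\rho/\varphi)\}$.

**Upper bound.** The loss is at most $2B$. Theorem 1(a) gives the bound $C(1/T+\rho\Lambda(\rho T))$. This suffices when $\rho T\le C\log(e\rho/\varphi)$, since then $\Lambda(\rho T)\le C\Lambda(u)$. Otherwise Theorem 1(b) also applies, and we take the smaller of the two bounds.

**Lower bounds of order $\rho$ and $1/T$.** Take one state with rewards $(g,0,\dots,0)$ and spread the whole leak uniformly. The loss is $\gamma Bg(1-\pi_T(1))$. For $g=1$ it is at least $\gamma B\rho/2$.

For $g=1/T$, each PMD step multiplies the odds of action 1 against any other action by at most $e^{\eta/T}$. Mixing moves these odds toward 1. Thus $1-\pi_T(1)\ge1/(1+e^\eta)$, and the loss is at least $c/T$. These two examples prove the theorem unless $\rho\le c$ and $u\ge C$.

**The remaining case.** Choose $h$ as in B.3, so that $T\ge4n$ and $\varphi/\rho\le\xi$. At every state use

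$$
\pi_{k+1}=(1-\rho)q_k+(\rho-\varphi)\mathbf e_{\mu(s)}+\varphi\mathbf 1/A,
$$

where $\mathbf e_a$ is the point mass on $a$. Take $\mu=\mu_0$ for the first $T-n$ rounds, and let $\mu$ follow the phases $\mu_1,\dots,\mu_N$ during the last $n$. Conditions (1) and (12) hold. It remains to check the initial conditions of Lemma 9 at round $T-n\ge3n$.

During the first $T-n$ rounds, nodes of equal height have identical policy and critic rows. Hence $Q_k(s,1)\ge Q_k(s,a)$ and $q_k(1)\ge\pi_k(1)$. It follows that

$$
1-\pi_k(1)\le e^{-\rho k}+\varphi/\rho\le2\xi\qquad(2n\le k\le T-n).
$$

The critic is exactly zero at the leaves. From round $2n$ on, the critic error at a node is at most $\gamma$ times the sum of $2\xi d_h$ and the previous error at its children. After $h+1\le n$ further rounds, the error is everywhere at most $2B\xi d_h\le2B\chi N\sigma\le\sigma$.

Lemma 9 now gives $\mathcal L(\pi_T)\ge\gamma d_h/2$, by evaluating the loss at the entry state. Inequality (15) completes the proof. ∎

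### C.2 The frozen head

Choose $h$ as in B.3 with $u=\rho T$. For each internal node $s$, add an absorbing companion state $\tilde s$ with rewards $r(\tilde s,a)=(a-A)/A$. Companions are unreachable from the tree. Since $2^N-1\le\rho n\le\rho T$, the number of states is at most $CA^h\le C\log(\rho T)$.

Set $K(s,\tilde s)=\log(\rho/2)-2\eta B$, and for now set all other off-diagonal scores to $-\infty$. Each companion then runs exact PMD, and its consecutive action values differ by $1/A$ in every round. Choose its initial policy so that

$$
\frac{\pi_0(a+1\mid\tilde s)}{\pi_0(a\mid\tilde s)}=e^{-\beta(k_{s,a}+1)}\qquad(1\le a<A).
$$

Then

$$
\frac{q_k(a+1\mid\tilde s)}{q_k(a\mid\tilde s)}=e^{\beta(k-k_{s,a})}.
$$

Since probabilities are at most 1, the distribution $w_k(\cdot\mid s)=q_k(\cdot\mid\tilde s)$ satisfies (12).

At node $s$, the head outputs $(1-\rho_k)q_k+\rho_kw_k$. Here $\rho_k=R/(1+R)$, where the attention ratio $R$ lies in $[\rho e^{-4\eta B}/2,\ \rho/2]$. Hence $\rho_k\in[\lambda\rho,\rho]$.

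On the tree, take $\pi_0$ with full support and close enough to $\mu_0$ that Lemma 9 applies and $V^{\pi_0}(\mathrm{root})\ge-\min\{\rho^2,d_h/6\}$. The lemma gives $V^{\pi_n}(\mathrm{root})\le-d_h/2$.

Finally, $\pi_n$ depends continuously on the weights $e^{K(s,s')}$. We can therefore replace the infinite scores by finite ones while keeping $\theta e^{2\eta B}\le\rho$ and $V^{\pi_n}(\mathrm{root})\le-d_h/3$. The value at the root has then fallen by at least $d_h/6$, and (15) proves Theorem 3. ∎
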